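# A NONMONOTONE LINE SEARCH WITH SIGNED STEPS THAT GLOBALIZES THE CLASSICAL L-BFGS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a line search alone can make the classical L-BFGS method globally convergent for nonconvex functions. The memory is any fixed positive integer, the initial matrix has the usual scaling, and no curvature pair is skipped, damped, or shifted. The search uses the averaged nonmonotone Wolfe conditions of Zhang and Hager unless the direction is nearly orthogonal to the gradient. In that case the average is held fixed, and Wolfe steps, possibly negative, are taken for a perturbed objective. If the objective has a locally Lipschitz Hessian and a bounded initial level set, then a subsequence of the gradients tends to zero. If the iterates converge to a minimizer with a positive definite Hessian, the safeguard is eventually inactive, and convergence is R-linear when the averaging parameters stay away from 1. The proof rests on an energy inequality for the two-loop recursion that is valid for indefinite Hessians. The resulting worst-case iteration bound is exponential in the inverse square of the tolerance.

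**Key words.** nonmonotone line search, L-BFGS method, global convergence, nonconvex optimization, R-linear convergence

**AMS subject classifications.** 90C06, 90C26, 90C53

## 1. Introduction.

The limited memory BFGS (L-BFGS) method [11, 14] is a standard tool for the problem

$$\min_{x\in\mathbb R^n} f(x). \tag{1.1}$$

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, and $y_k=g_{k+1}-g_k$. The iteration is $x_{k+1}=x_k+\alpha_kd_k$ with $d_k=-H_kg_k$. For a memory $m\ge1$, the matrix $H_k$ is obtained from $\gamma_kI$ by applying the updates

$$H\leftarrow V_j^{\mathsf T}HV_j+\frac{s_js_j^{\mathsf T}}{y_j^{\mathsf T}s_j},\qquad V_j=I-\frac{y_js_j^{\mathsf T}}{y_j^{\mathsf T}s_j}, \tag{1.2}$$

for $j=\max\{0,k-m\},\dots,k-1$. The scaling is

$$\gamma_0=1,\qquad \gamma_k=\frac1{M_{k-1}},\qquad\text{where } M_j=\frac{\|y_j\|^2}{y_j^{\mathsf T}s_j}. \tag{1.3}$$

Here $\|\cdot\|$ is the Euclidean norm. We call (1.2)–(1.3) the *classical* method. Only the stepsizes remain to be chosen.

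Zhang and Hager [17] chose them by the nonmonotone Wolfe conditions

$$f(x_k+\alpha_kd_k)\le C+\delta\alpha_kg_k^{\mathsf T}d_k,\qquad \nabla f(x_k+\alpha_kd_k)^{\mathsf T}d_k\ge\sigma g_k^{\mathsf T}d_k. \tag{1.4}$$

The reference value $C$ is a weighted average of past function values, which replaces the maximum used by Grippo, Lampariello, and Lucidi [6]. Zhang and Hager proved global convergence for nonconvex $f$ under an assumption on the directions, and they reported good results with L-BFGS on the CUTE problems. However, they could verify the direction assumption for L-BFGS only when $f$ is strongly convex. Their theory therefore does not cover their method on the nonconvex test problems.

The difficulty is real. With $m=1$ and exact line searches, L-BFGS generates the Polak–Ribière directions up to scaling, and Powell [15] showed that these can cycle away from any stationary point. Counterexamples for the BFGS method were given by Dai [2, 3] and Mascarenhas [13], and recently for arbitrary strong Wolfe constants by Diao [4]. Dai [2] asked whether some inexact line search makes BFGS convergent for general functions. Mannel [12] lists the nonconvex convergence of L-BFGS among the fundamental open questions about that method.

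The usual remedies change the directions. One can shift $y_k$ [9], skip unsatisfactory pairs [8, 10, 12], or regularize the matrix [7]. Closer to our aim, Yuan, Wei, and Lu [16] add a curvature term to the Wolfe conditions for full-memory BFGS. Their term is capped by a multiple of $|g_k^{\mathsf T}d_k|$, so it gives no uniform lower bound on the curvature when $d_k$ is nearly orthogonal to $g_k$. To our knowledge, no stepsize rule has been shown to make the classical L-BFGS method convergent for general smooth nonconvex functions and arbitrary memory.

This paper gives such a rule. We work in exact arithmetic under the following hypothesis.

*Standing Assumption.* The function $f$ is twice continuously differentiable, $\nabla^2f$ is locally Lipschitz, and $\mathcal L=\{x:f(x)\le f_0\}$ is bounded.

Let $L$ be a bound for $\|\nabla^2f\|$, and $\Lambda$ a Lipschitz constant for $\nabla^2f$, on the convex hull of $\mathcal L$. Put $R=\max_{x\in\mathcal L}\|x-x_0\|$ and $\Delta=f_0-\min f$. The algorithm does not use these constants. Theorem 2.4 shows that it achieves $\liminf\|g_k\|=0$ with no assumption on the directions.

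The rule departs from [17] only at iterations where the angle test

$$-g_k^{\mathsf T}d_k\ge\vartheta\min\{1,\|g_k\|\}\,\|g_k\|\,\|d_k\| \tag{1.5}$$

fails. At those iterations $\alpha_k$ may be negative, and several steps are counted as one in the average.

**Nonmonotone Line Search with Safeguard (NLSS).**

- **Initialization:** Choose $x_0$, $m\ge1$, $0<\eta_{\min}\le\eta_{\max}\le1$, $0<\delta<\sigma<1$, and $0<\vartheta<1$. Set $C=f_0$, $Q=K=D=1$, and $k=0$. The algorithm stops whenever it reaches an iterate with $g_k=0$.
- **Line search update:** If (1.5) holds, take a *regular step*: choose $\alpha_k>0$ satisfying (1.4), and increase $k$ by one. Otherwise run a *stage*, as described below.
- **Cost update:** Choose $\eta\in[\eta_{\min},\eta_{\max}]$. With $x_k$ the current iterate, replace $Q$ and $C$ by

$$Q^+=\eta Q+1,\qquad C^+=(\eta QC+f_k)/Q^+, \tag{1.6}$$

and return to the line search update.

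We call one line search update together with its cost update a *cycle*.

**Stage.** Let $p$ be the current value of $k$, and set

$$S=C-f_p,\qquad \nu=\tfrac14Se^{-KD^2/2},\qquad \chi(x)=\nu e^{K\|x-x_0\|^2/2},\qquad \Phi=f-\chi. \tag{1.7}$$

Repeat the following.

- **(a)** If (1.5) holds, end the stage.
- **(b)** Let $e_k=\pm d_k/\|d_k\|$, with the sign chosen so that $\nabla\Phi(x_k)^{\mathsf T}e_k\le0$. If $\|x_k-x_0\|\ge D$, double $D$ and end the stage. Otherwise let $T>0$ satisfy $\|x_k+Te_k-x_0\|=D$. If $f(x_k+Te_k)<C$, double $D$ and end the stage.
- **(c)** Define
$$\psi(t)=\Phi(x_k+te_k)+\tfrac14K\nu t^2-\tau_kt,\qquad \tau_k=\frac{S}{16D(k-p+1)^2}.$$
Set $x_{k+1}=x_k+t_ke_k$, where $t_k\in(0,T)$ satisfies the ordinary Wolfe conditions
$$\psi(t_k)\le\psi(0)+\delta t_k\psi'(0),\qquad \psi'(t_k)\ge\sigma\psi'(0). \tag{1.8}$$
- **(d)** Test whether
$$k\ge p+m,\qquad \max_{k-m\le j\le k}\|s_j\|\le\nu,\qquad \max_{k-m\le j\le k-1}M_j\le2M_{k-1}. \tag{1.9}$$
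Increase $k$ by one. If the test was passed, double $K$ and end the stage.

The function $\chi$ affects only the stepsize. The directions are always computed from (1.2)–(1.3) with the true gradients of $f$, and $f$ is evaluated only on the search lines.

The idea is as follows. Averaging leaves a positive gap $S$ between the reference value and the current value. A monotone rule has no such gap, and under the rule of [6] it can vanish. A stage uses the gap to subtract a small convex function from $f$. Wolfe steps for the difference produce pairs whose curvature is at least half that of $\chi$, and the total rise in $f$ is at most $S/2$ however long the stage lasts. If the stage continues, its steps become short, so the stored pairs are nearly those of a single symmetric matrix. Lemma 2.1 shows that the L-BFGS direction then has a slope that is large compared with its curvature, unless the gradient is small. The exponential form of $\chi$ prevents $\nabla\chi$ from cancelling that slope.

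Several devices are borrowed. Thresholds that vanish with the gradient, as in (1.5), appear in [10]. Treating several steps as one is the idea of the watchdog technique [1], although we never return to an earlier iterate. Gaining convexity from an exponential weight is familiar from the proof of Hopf's lemma.

For later use, (1.6) and $Q\ge1$ give

$$C-C^+=\frac{C-f_k}{Q^+},\qquad C^+-f_k\ge\tfrac12\eta_{\min}(C-f_k)\quad\text{when } f_k\le C. \tag{1.10}$$

**LEMMA 1.1.** *NLSS is well defined, and each stepsize can be found with finitely many evaluations. Every step satisfies $y_k^{\mathsf T}s_k>0$ and $f_{k+1}<C\le f_0$. Every step of a stage satisfies*

$$\Phi(x_{k+1})+\tfrac14K\nu\|s_k\|^2\le\Phi(x_k)+\frac{S}{8(k-p+1)^2},\qquad f_{k+1}\le C-\tfrac12S, \tag{1.11}$$

$$y_k^{\mathsf T}e_k\ge\tfrac12t_kh_k+(1-\sigma)\,|\nabla\Phi(x_k)^{\mathsf T}e_k|, \tag{1.12}$$

*where, for some $\xi_k$ on the segment from $x_k$ to $x_{k+1}$,*

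$$h_k=K\chi(\xi_k)\Big(1+K\big((\xi_k-x_0)^{\mathsf T}e_k\big)^2\Big)\ge K\nu. \tag{1.13}$$

*Moreover, $D$ is doubled only when $D\le R$.*

*Proof.* We use induction on the steps. If all earlier pairs have $y_j^{\mathsf T}s_j>0$, then $H_k$ is positive definite and $g_k^{\mathsf T}d_k<0$.

In a regular step, $f_k\le C$ and $f$ is bounded below. The usual Wolfe search therefore terminates, and its output satisfies (1.4). Any step satisfying (1.4) has $y_k^{\mathsf T}s_k>0$ and $f_{k+1}<C$. The first cycle is regular because $d_0=-g_0$. By (1.10), a cycle that ends with $f_k<C$ before the cost update also has $f_k<C$ after it, and $C$ decreases. Thus $S>0$ in every stage, provided that the earlier stages satisfy (1.11).

Consider step (c). On the ball $\|x-x_0\|\le D$ we have $\nu\le\chi\le S/4$. Also $T<2D$, and $\sum_{j\ge p}2D\tau_j<S/4$. The earlier steps of the stage give

$$\psi(0)=\Phi(x_k)\le f_p+\sum_{j=p}^{k-1}2D\tau_j,$$

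while (b) gives $\psi(T)\ge C-S/4-2D\tau_k$. Hence $\psi(T)>\psi(0)$. In addition, $\psi'(0)\le-\tau_k<0$.

Apply bisection to $[0,T]$. A midpoint that violates the first condition in (1.8) becomes the right endpoint. One that satisfies the first and violates the second becomes the left endpoint. If this never stopped, the endpoints would converge to a point $t$ with $\delta\psi'(0)\le\psi'(t)\le\sigma\psi'(0)$, which is impossible. So $t_k$ is found.

The inequality $\psi(t_k)\le\psi(0)$ gives the first part of (1.11). Summing it and using $\chi\le S/4$ gives $f_{k+1}\le f_p+S/2$, which is the second part.

Next,

$$\nabla^2\chi(x)=K\chi(x)\big(I+K(x-x_0)(x-x_0)^{\mathsf T}\big).$$

By the mean value theorem, $(\nabla\chi(x_{k+1})-\nabla\chi(x_k))^{\mathsf T}e_k=t_kh_k$ with $h_k$ as in (1.13). The second condition in (1.8) yields

$$y_k^{\mathsf T}e_k-t_kh_k+\tfrac12K\nu t_k=\psi'(t_k)-\psi'(0)\ge(1-\sigma)|\nabla\Phi(x_k)^{\mathsf T}e_k|.$$

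Since $K\nu\le h_k$, this proves (1.12), and hence $y_k^{\mathsf T}s_k>0$.

Finally, each case of doubling in (b) exhibits a point of $\mathcal L$ at distance at least $D$ from $x_0$. $\square$

In particular, all iterates lie in $\mathcal L$, $\|y_k\|\le L\|s_k\|$, and $1\le D\le\bar D:=\max\{1,2R\}$.

Section 2 proves the energy inequality, global convergence, and an iteration bound. Section 3 shows that the safeguard switches off when the iterates converge to a nondegenerate minimizer, and establishes R-linear convergence. Section 4 describes what remains open.

## 2. Global convergence.

We first bound the curvature along an L-BFGS direction. For a positive definite quadratic, a bound of this kind follows from the known representation of the update by conjugate projections (see, for example, [5]). Here the matrix may be indefinite, the pairs need only approximate it, and the admissible error depends on $m$ only through a factor $1/m$.

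**LEMMA 2.1.** *Let $A$ be symmetric with $\|A\|\le L$, and let $\gamma,\kappa>0$. Suppose that $m$ pairs with $s_j\ne0$ satisfy*

$$y_j^{\mathsf T}s_j\ge\kappa\|s_j\|^2,\qquad \|y_j-As_j\|\le\omega\|s_j\|,\qquad 6m\omega\le\kappa. \tag{2.1}$$

*If $H$ is obtained from $\gamma I$ by the $m$ updates (1.2), then for every vector $g$,*

$$(Hg)^{\mathsf T}A(Hg)\le\max\{2,(L+\omega)\gamma\}\;g^{\mathsf T}Hg. \tag{2.2}$$

*Proof.* Number the pairs $1,\dots,m$, and put

$$v_j=s_j/(y_j^{\mathsf T}s_j)^{1/2},\qquad u_j=y_j/(y_j^{\mathsf T}s_j)^{1/2}.$$

Then $u_j^{\mathsf T}v_j=1$, $\|v_j\|^2\le1/\kappa$, and $\|Av_j-u_j\|\le\omega\|v_j\|$. With $V_j=I-u_jv_j^{\mathsf T}$, we have $H=G_m$, where $G_0=\gamma I$ and $G_j=V_j^{\mathsf T}G_{j-1}V_j+v_jv_j^{\mathsf T}$.

We follow the two-loop recursion of [14]. Define

$$q_m=g,\qquad q_{j-1}=V_jq_j,\qquad z_j=G_jq_j,\qquad c_j=v_j^{\mathsf T}q_j,\qquad b_j=u_j^{\mathsf T}z_{j-1}.$$

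Then $z_0=\gamma q_0$, $z_m=Hg$, and

$$z_j=z_{j-1}+(c_j-b_j)v_j,\qquad u_j^{\mathsf T}z_j=c_j.$$

Since $q_j^{\mathsf T}G_jq_j=q_{j-1}^{\mathsf T}G_{j-1}q_{j-1}+c_j^2$, we have

$$g^{\mathsf T}Hg=\gamma\|q_0\|^2+\sum_{j=1}^mc_j^2. \tag{2.3}$$

By the symmetry of $A$,

$$z_j^{\mathsf T}Az_j-z_{j-1}^{\mathsf T}Az_{j-1}=(c_j-b_j)(Av_j)^{\mathsf T}(z_j+z_{j-1})=c_j^2-b_j^2+r_j, \tag{2.4}$$

where $r_j=(c_j-b_j)(Av_j-u_j)^{\mathsf T}(z_j+z_{j-1})$.

Let $X=\sum_j|c_j-b_j|\,\|v_j\|$. Then $\|z_j\|\le\|z_0\|+X$ for every $j$, and the Cauchy–Schwarz inequality gives $X^2\le(2m/\kappa)\sum_j(b_j^2+c_j^2)$. Consequently,

$$\sum_j|r_j|\le2\omega X(\|z_0\|+X)\le\omega\|z_0\|^2+3\omega X^2\le\omega\|z_0\|^2+\sum_j(b_j^2+c_j^2).$$

When (2.4) is summed, the terms $-b_j^2$ absorb the corresponding errors, and we obtain

$$z_m^{\mathsf T}Az_m\le(L+\omega)\gamma^2\|q_0\|^2+2\sum_jc_j^2.$$

Comparison with (2.3) proves (2.2). $\square$

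The next two lemmas show that every stage ends, and that the gradient is small when a stage ends by doubling a large $K$.

**LEMMA 2.2.** *A stage that takes at least one step takes at most*

$$\Big(1+\frac{8\Delta}{\nu^3}\Big)\Big(1+m\Big(4+2\log_2\frac{2L}{\nu}\Big)\Big) \tag{2.5}$$

*steps.*

*Proof.* Sum (1.11) over any initial part of the stage. Since $\Phi(x_p)\le f_0$, $\Phi\ge\min f-S/4$ on the ball, and $S\le\Delta$, we obtain $\frac14K\nu\sum\|s_k\|^2\le2\Delta$. As $K\ge1$, at most $8\Delta/\nu^3$ steps are longer than $\nu$. It remains to bound the number $P$ of consecutive steps of length at most $\nu$.

By (1.12), the pairs of the stage satisfy $y_j^{\mathsf T}s_j\ge\frac12\nu\|s_j\|^2$. Hence

$$\nu/2\le M_j\le2L^2/\nu. \tag{2.6}$$

Put $\mu_k=\max_{k-m\le j\le k-1}M_j$. If the last condition in (1.9) fails at $k$, then $M_{k-1}<\mu_k/2$, and so $\mu_k\le\mu_{k-1}$. If it fails at $k+1,\dots,k+m$, it follows that $\mu_{k+m}\le\mu_k/2$.

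Suppose that the steps $i,\dots,i+P-1$ of the stage all have length at most $\nu$. The first two conditions in (1.9) hold for $i+m\le k\le i+P-2$, and the stage does not end at these $k$, so the last condition fails there. Thus $\mu_{i+m+lm}\le2^{-l}\mu_{i+m}$ whenever $l\ge0$ and $(l+1)m\le P-2$. By (2.6), any such $l$ satisfies $2^l\le4L^2/\nu^2$. Therefore $P\le m(4+2\log_2(2L/\nu))$, and (2.5) follows. $\square$

**LEMMA 2.3.** *There is a constant $K_*$, depending only on $L,\Lambda,R,\Delta,m$, and $\sigma$, with the following property. If (1.9) holds at iteration $k$ of a stage with $K\ge K_*$, then*

$$\|g_k\|^2\le\frac{256(2m+1)L^2}{K}. \tag{2.7}$$

*Proof.* By (1.7), $\nu\le\Delta e^{-K/2}$. We can therefore choose $K_*$ so that $K\ge K_*$ implies

$$m\bar DK\nu\le\ln2,\qquad K\nu^2\le\tfrac12,\qquad K\ge24m^2\Lambda,\qquad (1-\sigma)\sqrt K\ge L. \tag{2.8}$$

Set

$$A=\nabla^2f(x_k),\qquad \chi_*=\chi(x_k)\ge\nu,\qquad \kappa=\tfrac14K\chi_*,\qquad \omega=m\Lambda\nu.$$

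*Step 1: The stored pairs.* For $k-m\le j\le k$, the segment from $x_j$ to $x_{j+1}$ lies within distance $m\nu$ of $x_k$. It also lies in the ball $\|x-x_0\|\le D$, on which $\|\nabla\ln\chi\|\le K\bar D$. By (2.8), $\chi\ge\chi_*/2$ on these segments. Then (1.12), (1.13), and the Lipschitz continuity of the Hessian give

$$y_j^{\mathsf T}s_j\ge\kappa\|s_j\|^2,\qquad \|y_j-As_j\|\le\omega\|s_j\|,\qquad k-m\le j\le k. \tag{2.9}$$

Also $6m\omega\le\kappa$ by (2.8). The first inequality in (2.9) implies $\kappa\le L$ and $M_{k-1}\le L^2/\kappa$. Write $E=g_k^{\mathsf T}H_kg_k>0$. Since $\omega\le L$, Lemma 2.1 yields

$$d_k^{\mathsf T}Ad_k\le2\max\{1,L\gamma_k\}\,E. \tag{2.10}$$

*Step 2: The current direction.* Let $a=(x_k-x_0)^{\mathsf T}e_k$. Then $(\xi_k-x_0)^{\mathsf T}e_k=a+t$ for some $t\in[0,\nu]$. Since $Kt^2\le\frac12$, we have $1+Ka^2\le2(1+K(a+t)^2)$. By (1.13),

$$h_k\ge\tfrac14K\chi_*(1+Ka^2).$$

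In particular, $h_k\ge\kappa\ge6\omega$. From (1.12) and (2.9),

$$e_k^{\mathsf T}Ae_k\ge\tfrac12h_k-\omega\ge\tfrac14h_k\ge\tfrac1{16}K\chi_*(1+Ka^2). \tag{2.11}$$

On the other hand, (1.12) and (2.8) show that

$$|\nabla\Phi(x_k)^{\mathsf T}e_k|\le\frac{L\nu}{1-\sigma}\le\sqrt K\,\chi_*.$$

Because $g_k=\nabla\Phi(x_k)+K\chi_*(x_k-x_0)$, it follows that

$$(g_k^{\mathsf T}e_k)^2\le\big(\sqrt K\chi_*+K\chi_*|a|\big)^2\le2K\chi_*^2(1+Ka^2)\le32\chi_*\,e_k^{\mathsf T}Ae_k,$$

where the last inequality is (2.11). Multiplying by $\|d_k\|^2$ gives $E^2\le32\chi_*d_k^{\mathsf T}Ad_k$. Together with (2.10),

$$E\le64\chi_*\max\{1,L\gamma_k\}. \tag{2.12}$$

*Step 3: The gradient.* In terms of $B=H^{-1}$, the update (1.2) reads

$$B\leftarrow B-\frac{Bs_js_j^{\mathsf T}B}{s_j^{\mathsf T}Bs_j}+\frac{y_jy_j^{\mathsf T}}{y_j^{\mathsf T}s_j}.$$

Hence, as in [11],

$$\|H_k^{-1}\|\le\frac1{\gamma_k}+\sum_{j=k-m}^{k-1}M_j. \tag{2.13}$$

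By (1.3) and the last condition in (1.9), the right side is at most $(2m+1)M_{k-1}$. Using (2.12) and $\gamma_kM_{k-1}=1$, we conclude that

$$\|g_k\|^2\le\|H_k^{-1}\|E\le64(2m+1)\chi_*\max\{M_{k-1},L\}\le64(2m+1)\chi_*\frac{L^2}{\kappa}.$$

Since $\kappa=K\chi_*/4$, this is (2.7). $\square$

The bound (2.7) does not involve $S$. An arbitrarily small gap therefore suffices, and it does no harm that the gaps may tend to zero.

Let $\mathcal I$ be the set of indices of the regular steps, and let $\mathcal J$ be the set of indices at which (1.9) is passed.

**THEOREM 2.4.** *Under the Standing Assumption, for any fixed memory $m\ge1$, the classical L-BFGS method with NLSS either stops at a stationary point or generates an infinite sequence with*

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|=0. \tag{2.14}$$

*In the second case, $\mathcal I\cup\mathcal J$ is infinite. If also $\eta_{\max}<1$, then $g_k\to0$ along $\mathcal I\cup\mathcal J$, and the whole sequence $f_k$ converges to a critical value of $f$.*

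*Proof.* Suppose that the algorithm does not stop. By Lemma 2.2 there are infinitely many cycles. By Lemma 1.1 only finitely many of them double $D$, and every other cycle takes a step. A stage that ends in (a) is followed by a regular step. Hence $\mathcal I\cup\mathcal J$ is infinite.

The parameter $K$ is doubled at each index of $\mathcal J$ and is never reduced. If $\mathcal J$ is infinite, Lemma 2.3 shows that $g_k\to0$ along $\mathcal J$.

For $k\in\mathcal I$ we argue as in [17]. The second condition in (1.4) gives $(1-\sigma)|g_k^{\mathsf T}d_k|\le L\alpha_k\|d_k\|^2$. The first condition and (1.5) then give

$$C-f_{k+1}\ge\frac{\delta(1-\sigma)}{L}\,\frac{(g_k^{\mathsf T}d_k)^2}{\|d_k\|^2}\ge\beta\min\{\|g_k\|^2,\|g_k\|^4\}, \tag{2.15}$$

where $\beta=\delta(1-\sigma)\vartheta^2/L$. Let $Q_k^+$ be the value of $Q$ after the cost update that follows this step. Since $C$ never increases and stays above $\min f$, (1.10) implies

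$$\sum_{k\in\mathcal I}\frac{\beta\min\{\|g_k\|^2,\|g_k\|^4\}}{Q_k^+}\le\Delta. \tag{2.16}$$

If $\mathcal J$ is finite, then eventually at least one of any two consecutive cycles is regular. After $l$ cycles we have $Q\le l+1$, so $\sum_{k\in\mathcal I}1/Q_k^+=\infty$. Thus (2.16) proves (2.14) in this case as well.

Now let $\eta_{\max}<1$. Then $Q\le1/(1-\eta_{\max})$ throughout. If $\mathcal I$ is infinite, (2.16) gives $g_k\to0$ along $\mathcal I$. Hence $g_k\to0$ along $\mathcal I\cup\mathcal J$.

Let $C_\infty$ be the limit of the reference values. By (1.10) and the bound on $Q$, the function values at the ends of the cycles converge to $C_\infty$. In particular, if there are infinitely many stages, their gaps $S$ tend to zero. If $x_k$ belongs to a stage that ends at $x_{k'}$, then (1.11) and $0<\chi\le S/4$ give

$$f_{k'}-S/2\le f_k\le C.$$

Therefore $f_k\to C_\infty$. Any cluster point of the iterates indexed by $\mathcal I\cup\mathcal J$ is stationary and has this value. $\square$

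**REMARK.** *Theorem 2.4 also holds if (1.3) is replaced by any scaling with $0<\gamma_{\min}\le\gamma_k\le\gamma_{\max}$, for example $\gamma_k=1$.* The formula for $\gamma_k$ was used only in Step 3 of Lemma 2.3. For bounded scalings, (2.12), (2.13), and $\kappa\le L$ give instead

$$\|g_k\|^2\le\frac{256}{K}\Big(\frac{L}{\gamma_{\min}}+mL^2\Big)\max\{1,L\gamma_{\max}\}.$$

The proof of Theorem 2.4 also yields an iteration bound in which the dimension does not appear.

**COROLLARY 2.5.** *Suppose that the Standing Assumption holds and $\eta_{\max}<1$. There is a constant $c$, depending only on $L,\Lambda,R,\Delta$, and the parameters of NLSS (including $m$), such that for each $\epsilon\in(0,1]$ an iterate with $\|g_k\|\le\epsilon$ is reached within $\exp(c\epsilon^{-2})$ steps.*

*Proof.* Consider the steps taken before the first such iterate. The constants implied by $O(\cdot)$ below depend only on the listed quantities.

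By (2.16), there are $O(\epsilon^{-4})$ regular steps. By Lemma 2.3, $K=O(\epsilon^{-2})$ throughout. The number $J$ of stages that double $K$ or $D$ is therefore $O(1+\log(1/\epsilon))$. Every other stage, except possibly the last, is followed by a regular step. So there are $O(\epsilon^{-4})$ cycles in all.

By (1.10) and (2.15), the gap $C-f_k$ after a regular cycle is at least $\frac12\eta_{\min}\beta\epsilon^4$. By (1.10) and (1.11), a cycle containing a stage multiplies the gap by at least $\eta_{\min}/4$. Every stage thus has

$$S\ge\tfrac12\eta_{\min}\beta\epsilon^4(\eta_{\min}/4)^J.$$

It follows from (1.7) that $1/\nu\le\exp(O(\epsilon^{-2}))$. Lemma 2.2 completes the proof. $\square$

## 3. Linear convergence.

We now show that NLSS eventually coincides with the method of [17] when the iterates converge to a nondegenerate minimizer. The rate estimate is a local counterpart of Theorem 3.1 in [17]. Comparing reference values two steps apart removes the need for an upper bound on the stepsize.

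**THEOREM 3.1.** *Under the Standing Assumption, suppose that the iterates form an infinite sequence converging to $x^*$. Then $\nabla f(x^*)=0$. If $\nabla^2f(x^*)$ is positive definite, all sufficiently late steps are regular. If in addition $\eta_{\max}<1$, then $f_k\to f(x^*)$ and $x_k\to x^*$ R-linearly.*

*Proof.* The first assertion follows from (2.14).

Suppose that $\nabla^2f\succeq\mu I$, with $\mu>0$, on a ball about $x^*$. For large $j$ we have $y_j^{\mathsf T}s_j\ge\mu\|s_j\|^2$. Hence $\mu\le M_j\le L^2/\mu$ and $\|V_j\|\le1+L/\mu$. By (1.2) and (2.13), for large $k$,

$$\|H_k\|\le\frac{m+1}{\mu}\Big(1+\frac L\mu\Big)^{2m},\qquad \|H_k^{-1}\|\le\frac{(m+1)L^2}{\mu}.$$

There is thus a constant $c_0>0$ such that

$$-g_k^{\mathsf T}d_k\ge c_0\|g_k\|\,\|d_k\| \tag{3.1}$$

for large $k$. Since $g_k\to0$, the test (1.5) eventually holds at every iterate, and no further stage is begun.

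For the remaining steps, let $C_k$ be the reference value used in step $k$, and put

$$a_k=C_k-f(x^*),\qquad b_k=f_k-f(x^*).$$

Then $a_k\ge b_k$, and local strong convexity gives

$$\frac\mu2\|x_k-x^*\|^2\le b_k\le\frac{\|g_k\|^2}{2\mu}. \tag{3.2}$$

By (3.1), (3.2), and the first inequality in (2.15), there is $c_1\in(0,1)$ with $a_k-b_{k+1}\ge c_1b_k$.

If $\eta_{\max}<1$, then (1.10) gives $a_k-a_{k+1}\ge(1-\eta_{\max})(a_k-b_{k+1})$. Adding this inequality for $k$ and $k+1$, we obtain

$$a_k-a_{k+2}\ge(1-\eta_{\max})\big((a_k-b_{k+1})+c_1b_{k+1}\big)\ge(1-\eta_{\max})c_1a_k.$$

So $a_k$ tends to zero R-linearly, and (3.2) finishes the proof. $\square$

**COROLLARY 3.2.** *Suppose that the Standing Assumption holds, $\eta_{\max}<1$, and every stationary point in $\mathcal L$ is a global minimizer, as is the case for convex $f$. Then the method stops at a minimizer or $f_k\to\min f$. If the minimizer is unique and has a positive definite Hessian, the iterates reach it or converge to it R-linearly.*

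*Proof.* The only critical value on $\mathcal L$ is $\min f$, so Theorem 2.4 gives the first assertion. If the minimizer is unique, compactness of $\mathcal L$ implies that the iterates converge to it, and Theorem 3.1 applies. $\square$

## 4. Limitations and open questions.

We report no numerical experiments. Any run of the L-BFGS implementation in [17] on which (1.5) always holds is also a run of NLSS, and $\vartheta$ may be chosen as small as desired. When the safeguard is needed, however, $\nu$ is exponentially small in $KD^2$, and rounding errors may hide its effect. The results show what stepsizes can achieve in exact arithmetic. They do not show that NLSS is preferable to modifying the pairs. In particular, the modified method of [12] needs less smoothness and has only stationary cluster points, whereas Theorem 2.4 controls the gradient along a subsequence.

Three questions remain open here:

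- Can the negative stepsizes be avoided?
- Can the bound in Corollary 2.5 be made polynomial in $1/\epsilon$?
- Does Lipschitz continuity of the gradient suffice? Our proof uses the Lipschitz Hessian to fit the pairs from short steps to a single symmetric matrix.
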